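\documentclass[11pt]{article}
\usepackage[scale=.7,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\title{How incoherent can an undominated forecast be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Pen}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}
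\maketitle

\begin{abstract}
\noindent
Under a continuous strictly proper scoring rule, the undominated forecasts are
the coherent ones. We determine by how much this fails when the rule has
bounded jumps inside the unit interval. With $n$ events and $k$ possible worlds,
the largest Bregman divergence of an undominated forecast from coherence has
order $\sqrt{n\ln(1+k/n)}$, for every such rule. For $k\ge n^2$ we also find the
order of the largest distance per event. It is never below $(\ln k/n)^{1/3}$,
and this is the exact order for the quadratic or logarithmic score with a jump
added.
\end{abstract}

\section{Introduction}

A forecaster attaches probabilities to $n$ events and is charged the sum of
their scores. \citet{Predd} proved that if the scoring rule is strictly proper
and continuous, then any violation of the probability calculus lets a rival pay
less in every possible world. They asked whether continuity can be dropped. It
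cannot \citep{SSK}. But a counterexample does not tell us how much of the
theorem is lost, and it leaves two questions.
\begin{itemize}
\item Must a forecast still be dominated if it is incoherent \emph{enough}?
\item How much incoherence can a jump in the rule protect from all rivals?
\end{itemize}

\noindent
We give answers that agree up to a constant factor. The governing quantity is
the number $k$ of ways in which the events can jointly turn out. If $k$ is
subexponential in $n$, undominated forecasts approach coherence as $n$ grows.
If $k$ may be exponential, a single jump, however small, protects some forecast
whose average distance from every coherent forecast stays bounded away from
zero. Theorems~\ref{thm1} and~\ref{thm2} give the rates. After an example
(Section~\ref{intuit}) and the formal statements (Section~\ref{frame}), we
reduce the proofs to three propositions (Section~\ref{three}). The last section
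contains extensions and an open question.

\section{Intuitive account of the problem}\label{intuit}

Suppose your estimates are scored by squared error, with one addition. Any
estimate of $.3$ or more triggers a warning. You are fined $.3$ for a warning
about an event that does not occur, and $.7$ for an event that occurs without
warning. Honesty is still your unique best policy, but the score now jumps at
$.3$.

You announce $.3$ for an event $E$ and $.9$ for its complement. These numbers do
not sum to one, and without the fines the rival $(.2,.8)$ would beat you in both
worlds. With the fines, no rival does. One who keeps the first estimate at $.3$
or above has a larger expected penalty than yours when $E$ has probability
$.1$. One who lowers it has expected penalty above $1.04$ when $E$ has
probability $.5$, whereas yours is $1$. Either way the rival does worse in some
world.

\begin{table}[h]
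\centering
\begin{tabular}{l|c|ccc}
 & $(.3,.9)$ & $(.2,.8)$ & $(.3,.7)$ & $(.29,.7)$\\\hline
$E$ true & $1.60$ & $2.28$ & $1.28$ & $1.9941$\\
$E$ false & $.40$ & $.08$ & $.48$ & $.1741$
\end{tabular}
\caption{Penalties of an incoherent forecast and of three rivals}
\end{table}

The rival would like to cross only part of the jump. This becomes possible if
your pair of estimates is listed five times. By Table~1, three copies of
$(.3,.7)$ and two of $(.29,.7)$ then cost about $7.83$ or $1.79$, against your
$8$ or $2$. So repetition destroys the example. Logically independent copies
preserve it, but $k$ worlds have room for only $\log_2k$ of them, so the total
incoherence obtained in this way is of order $\ln k$. The true maximum is in
general far larger. A rival must choose a subset of the estimates to move across
the jump, and the subset must be representative in all $k$ worlds at once. This
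is a problem of combinatorial \textbf{discrepancy}, and we show that its
worst-case error is, up to a constant factor, the amount of incoherence that can
escape domination.

The link between coherence and domination goes back to \citet{deF} for the
quadratic score. \citet{Predd} extended it to continuous strictly proper rules
by means of Bregman projections. \citet{SSK} showed that with a discontinuous
rule an incoherent forecast may have no coherent dominator, and that domination
can be recovered if rivals may randomize. For non-additive penalties on a finite
algebra, the continuous case is treated by \citet{Pettigrew} and
\citet{Nielsen}, and \citet{Pruss} gives a necessary and sufficient condition to
replace continuity. All of this work concerns whether domination holds exactly.
We claim no novelty for the existence of counterexamples, but we know of no
earlier bounds on their size.

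Several of our tools come from elsewhere. That a sum of many nonconvex sets is
nearly convex is the Shapley--Folkman principle \citep{Starr}. Our upper bounds
use a version of it that rests on the discrepancy theorem of \citet{Spencer} and
the rounding method of \citet{LSV}. Our lower bounds use the fact that random
vertices of a cube have a large convex hull \citep{DFM,GH,LPRT}, which we obtain
from $\epsilon$-nets in the manner of \citet{Naszodi}. The main new ingredient
is the construction in Proposition~\ref{p3}.

\section{Framework and Main Results}\label{frame}

Let $E_1,\dots,E_n$ be events in a sample space. A \textbf{world} is a vector in
$\{0,1\}^n$ that records which of the events hold at some sample point. We write
$V$ for the set of worlds. Every nonempty subset of $\{0,1\}^n$ arises in this
way. A \textbf{forecast} is a point $\vf\in[0,1]^n$. It is \textbf{coherent} if
it lists the probabilities of the $E_i$ under some measure, that is, if
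$\vf\in\conv(V)$.

For $s:\{0,1\}\times[0,1]\to[0,\infty]$ and $p\in[0,1]$, put
$s(p,x)=p\,s(1,x)+(1-p)s(0,x)$, with $0\cdot\infty=0$. Suppose that $s$ is
\textbf{strictly proper}: for each $p$, the function $s(p,\cdot)$ has its unique
minimum at $p$. Then $s(p,p)$ is finite, and we may define
\[
\varphi(x)=-s(x,x),\qquad \psi(x)=s(0,x)-s(1,x),\qquad d(p,x)=s(p,x)-s(p,p).
\]
The function $\psi$ is finite on $(0,1)$, and $d(p,x)>0$ unless $p=x$. When
$\psi(x)$ and $\psi(y)$ are finite,
\begin{equation}\label{id}
\begin{split}
s(p,y)-s(p,x)&=d(x,y)+(x-p)\bigl(\psi(y)-\psi(x)\bigr)\\
&=-d(y,x)+(y-p)\bigl(\psi(y)-\psi(x)\bigr),
\end{split}
\end{equation}
because the left side is affine in $p$ with slope $\psi(x)-\psi(y)$. Hence
\begin{equation}\label{sym}
d(x,y)+d(y,x)=(y-x)\bigl(\psi(y)-\psi(x)\bigr),
\end{equation}
and $\psi$ is strictly increasing. We denote its one-sided limits by
$\psi(t\pm)$.

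\begin{defn}\label{rule}
A \textbf{scoring rule} is a strictly proper $s$ such that
\begin{enumerate}
\item $s(0,\cdot)$ and $s(1,\cdot)$, as maps into $[0,\infty]$, are continuous
at $0$ and at $1$;
\item $J=\sup_{0<t<1}\bigl(\psi(t+)-\psi(t-)\bigr)$ is finite.
\end{enumerate}
\end{defn}

\noindent
The rule may be unbounded, and its jumps may be dense. As is well known
\citep{Savage,Predd}, $\varphi$ is strictly convex with one-sided derivatives
$\psi(x\pm)$, and for $0<x<1$,
\[
s(p,x)=-\varphi(x)-\psi(x)(p-x),\qquad
d(p,x)=\varphi(p)-\varphi(x)-\psi(x)(p-x).
\]
Thus $d$ is a Bregman divergence. Moreover, $\varphi$ is continuous on $[0,1]$.
To see this at $0$, let $p\to0$ and then $z\to0$ in
$(1-p)s(0,0)\le s(p,p)\le s(p,z)$; the other endpoint is similar. The rules with
$J=0$ are the continuous ones, which \citet{Predd} treated. \emph{From now on,
$s$ is a fixed scoring rule with $J>0$.} The letters $c,C$ denote positive
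constants that depend only on $s$ and may change from line to line.

\begin{defn}
The \textbf{penalty} of $\vf$ in world $\vv$ is
$\Pen(\vv,\vf)=\sum_is(v_i,f_i)$. A forecast $\vg$ \textbf{weakly dominates}
$\vf$ if $\Pen(\vv,\vg)\le\Pen(\vv,\vf)$ for all $\vv\in V$, and
\textbf{strongly dominates} $\vf$ if all these inequalities are strict. We call
$\vf$ \textbf{undominated} if no $\vg\ne\vf$, coherent or not, weakly dominates
it.
\end{defn}

We measure incoherence in two ways, in units of penalty and in units of
probability. Write $d(\vp,\vf)=\sum_id(p_i,f_i)$.

\begin{defn}
The \textbf{divergence} and the \textbf{distance} of $\vf$ from coherence are
\[
D(\vf)=\inf_{\vp\in\conv(V)}d(\vp,\vf),\qquad
\Delta(\vf)=\min_{\vp\in\conv(V)}\Bigl(\frac1n\sum_i(f_i-p_i)^2\Bigr)^{1/2}.
\]
\end{defn}

\noindent
For a continuous rule, $D(\vf)$ is the saving guaranteed by the projection
argument of \citet{Predd}. Our first result says how large it must be to survive
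a jump. Let
\[
\sigma(n,k)=\sqrt{n\ln(1+k/n)}.
\]
This function increases in both arguments, is at most $\sqrt k$, and satisfies
$\sigma(an,k)\le\sqrt a\,\sigma(n,k)$ for $a\ge1$. We allow any real $n\ge0$,
with $\sigma(0,k)=0$.

\begin{thm}\label{thm1}
There is an absolute constant $C_0$ such that the following hold whenever
$n\ge3$ and $3\le k\le2^n$.
\begin{enumerate}
\item For any $n$ events with at most $k$ worlds, every forecast with
$D(\vf)>C_0J\sigma(n,k)$ is strongly dominated. The dominating forecast can be
taken arbitrarily close to $\conv(V)$.
\item There are $n$ events with at most $k$ worlds, and an undominated forecast
for them, with $D(\vf)\ge c\,\sigma(n,k)$.
\end{enumerate}
\end{thm}

The order in Theorem~\ref{thm1} is the same for all rules. For the distance, it
depends on the flattest part of $\psi$.

\begin{defn}
For $0<\delta<1$ and $u>0$, the \textbf{modulus} and the \textbf{rate} of $s$ are
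\[
m(\delta)=\inf_{0<x<1-\delta}\bigl(\psi(x+\delta)-\psi(x)\bigr),\qquad
r(u)=\sup\{\delta\in(0,\tfrac12]:\delta^2m(\delta)\le u\}.
\]
\end{defn}

\noindent
Each interval $[x,x+\delta]\subset(0,1)$ contains two consecutive points of a
fixed finite grid, so $m(\delta)>0$. Also, $m$ is nondecreasing and
$m(l\delta)\ge l\,m(\delta)$ for positive integers $l<1/\delta$. It follows that
$r(u)\to0$ as $u\to0$, and that
\begin{equation}\label{rate}
m(\delta)\le C\delta\ \ (\delta\le\tfrac12),\qquad
r(u)\ge c\min\{1,u^{1/3}\},\qquad
r(au)\le\sqrt a\,r(u)\ \ (a\ge1).
\end{equation}

\begin{thm}\label{thm2}
Let $n\ge3$ and $3\le k\le2^n$.
\begin{enumerate}
\item For any $n$ events with at most $k$ worlds, every forecast with
$\Delta(\vf)>C\,r\bigl(\frac{\ln k}n\bigr)$ is strongly dominated.
\item If $k\ge n^2$, there are $n$ events with at most $k$ worlds, and an
undominated forecast for them, such that
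\[
\Delta(\vf)\ \ge\ \min_{\vp\in\conv(V)}\frac1n\sum_i|f_i-p_i|\ \ge\
c\,r\Bigl(\frac{\ln k}n\Bigr).
\]
\end{enumerate}
\end{thm}

\noindent
Smaller $k$ is taken up in Section~\ref{few}. Let $\Delta^*(n,k)$ be the
supremum of $\Delta(\vf)$ over undominated forecasts for $n$ events with at most
$k$ worlds.

\begin{cor}\label{cor}
Let $n\ge3$ and $3\le k\le 2^n$.
\begin{enumerate}
\item If $k\ge n^2$, then $\Delta^*(n,k)\ge c\bigl(\frac{\ln k}n\bigr)^{1/3}$.
This is the exact order if $m(\delta)\ge c\delta$.
\item If $k=k(n)$ and $n\to\infty$, then $\Delta^*(n,k)\to0$ if and only if
$\ln k=o(n)$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from Theorem~\ref{thm2} and (\ref{rate}), since
$m(\delta)\ge c\delta$ gives $r(u)\le Cu^{1/3}$. In (b), sufficiency follows from
Theorem~\ref{thm2}(a). For necessity, suppose $\ln k\ge\epsilon n$ along a
subsequence. Then eventually $k\ge n^2$ there, and (a) applies.
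\end{proof}

\noindent
The condition $m(\delta)\ge c\delta$ holds for the quadratic and logarithmic
scores with fines added as in Section~\ref{intuit}. If the fines are added to a
rule with $\psi'(x)=(x(1-x))^{a-1}$, where $a\ge1$, the exponent is $1/(a+2)$.

\section{Three Propositions}\label{three}

The first proposition takes the place of the Bregman projection. A rival wishes
to shift each $\psi(f_i)$ by an amount $h_i$. The target may fall inside a jump,
and we bound the cost of missing it.

\begin{prop}\label{p1}
Let $|V|\le k$, $\vf\in(0,1)^n$ and $\vh\in\R^n$. Let $y_i$ be the unique
maximizer of $zh_i-d(z,f_i)$ over $z\in[0,1]$, and let
$T=\min\{n,\|\vh\|_1/J\}$.
\begin{enumerate}
\item For each $\epsilon>0$ there is $\vg\in(0,1)^n$ with
$\|\vg-\vy\|_\infty<\epsilon$ and
\[
\Pen(\vv,\vg)-\Pen(\vv,\vf)\le\vh\cdot(\vy-\vv)-d(\vy,\vf)
+C_0J\sigma(T,k)+\epsilon\qquad\forall\vv\in V.
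\]
Here $C_0\ge1$ is an absolute constant.
\item If $|h_i|\le l\,m(\delta)$ for an integer $l\ge0$, then
$|y_i-f_i|\le l\delta$.
\end{enumerate}
\end{prop}

The second proposition does not involve scores. It supplies a small set of
worlds that all obey one linear inequality, and yet allow any small perturbation
of the probabilities. We write $\bar w$ for the average of the components of
$\vw$.

\begin{prop}\label{p2}
For each $\gamma\in(0,\frac14]$ there is $K\ge1$ with the following property.
Given an integer $N\ge1$ and reals $L\ge1$ and $\tau\in[\gamma,1-\gamma]$, there
is $W\subseteq\{0,1\}^N$ such that
\begin{enumerate}
\item $|W|\le\frac12Ne^{KL}$;
\item $\bar w\le\tau+K\sqrt{L/N}$ for all $\vw\in W$;
\item $\tau\one+\vu\in\conv(W)$ whenever $\|\vu\|_\infty\le\gamma/2$ and
$\|\vu\|_2^2\le L$.
\end{enumerate}
\end{prop}

The third proposition builds undominated forecasts. Since $J>0$, the function
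$\psi$ is discontinuous from the left or from the right at some $t\in(0,1)$.
Replacing $s(v,x)$ by $s(1-v,1-x)$, each event by its complement, and $\vf$ by
$\one-\vf$ exchanges the two cases and preserves domination, $D$, $\Delta$ and
$m$. So we may fix $t$ with
\[
b=\psi(t)-\psi(t-)>0.
\]
Set $\gamma=\frac12\min\{t,1-t\}$, and take $K$ from Proposition~\ref{p2}.

\begin{prop}\label{p3}
Let $N,N',R$ be positive integers, let $L\ge1$ and $0<x<x+\delta<1$, and let
$\eta$ satisfy
\begin{align}
2K\sqrt{L/N}\le\eta&\le\gamma\delta/2,\label{c1}\\
N'\eta\,d(x,x+\delta)&\le bL/2,\label{c2}\\
(R-1)\bigl(\psi(t+\eta)-\psi(t)\bigr)&\le b/2.\label{c3}
\end{align}
Then there are a group $A$ of $RN$ events and a group $B$ of $N'$ events, with
at most $Ne^{KL}$ worlds in all, such that
\begin{enumerate}
\item the forecast equal to $t$ on $A$ and to $x+\delta$ on $B$ is undominated;
\item the group averages of any coherent $\vp$ satisfy $\bar p_A\le t-\eta/4$ or
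$\bar p_B\le x+3\delta/4$.
\end{enumerate}
\end{prop}

\noindent
Until Section~\ref{few} we need only $R=1$, for which (\ref{c3}) is automatic.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

\noindent{\bf Upper Bounds.}

Assume for now that $\vf\in(0,1)^n$.

To prove Theorem~\ref{thm1}(a), take $M>0$ and consider
\[
F(\vh;\vy,\vp)=\vh\cdot(\vy-\vp)-d(\vy,\vf),\qquad
\vh\in[-M,M]^n,\quad(\vy,\vp)\in[0,1]^n\times\conv(V).
\]
This function is continuous, affine in $\vh$, and concave in $(\vy,\vp)$. By the
minimax theorem it has a saddle point $(\vh;\vy,\vp)$, at which $\vh$ minimizes
and $(\vy,\vp)$ maximizes. In particular, $\vy$ is the vector associated with
$\vh$ in Proposition~\ref{p1}, and the saddle value is
$-M\|\vy-\vp\|_1-d(\vy,\vf)$. This value is at least
$F(\vh;\vp',\vp')=-d(\vp',\vf)$ for every coherent $\vp'$, so
$\|\vy-\vp\|_1\le D(\vf)/M$. It is also at least $F(\vh;\vy,\vv)$ for every
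$\vv\in V$. Since $d(\cdot,\vf)$ is uniformly continuous, for large $M$ we get
\[
\vh\cdot(\vy-\vv)-d(\vy,\vf)\le-d(\vy,\vf)\le-D(\vf)+\epsilon
\qquad\forall\vv\in V.
\]
Proposition~\ref{p1} now gives a forecast, as close to $\conv(V)$ as we wish,
that saves at least $D(\vf)-C_0J\sigma(n,k)-2\epsilon$ in every world.

For Theorem~\ref{thm2}(a) we prove a little more: $\vf$ is strongly dominated if
some $\delta$ satisfies
\begin{equation}\label{suff}
0<\delta<\Delta(\vf)/4\qquad\text{and}\qquad
n\delta^2m(\delta)\ge2C_0^2J\ln(1+\delta\sqrt k).
\end{equation}
Abbreviate $\Delta=\Delta(\vf)$ and $m=m(\delta)$. Let $\vf-\va$ be the point of
$\conv(V)$ nearest to $\vf$ in the Euclidean norm. Then
$\|\va\|_2^2=n\Delta^2$, $\|\va\|_1\le n\Delta$, and
$\va\cdot(\vf-\vv)\ge n\Delta^2$ for all $\vv\in V$. Choose
$\vh=-(m/\Delta)\va$, so that $\|\vh\|_1\le nm$. Proposition~\ref{p1}(b) gives
$|y_i-f_i|\le(1+|a_i|/\Delta)\delta$. Therefore
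\[
\vh\cdot(\vy-\vv)\le\vh\cdot(\vf-\vv)
+m\delta\sum_i\frac{|a_i|}\Delta\Bigl(1+\frac{|a_i|}\Delta\Bigr)
\le-nm\Delta+2nm\delta\le-2nm\delta.
\]
To bound the error term, put $X=n\delta^2m/J$ and $w=\delta\sqrt k$. By
(\ref{suff}), $X\ge2\ln(1+w)\ge\min\{1,w\}$, so $1+w^2/X\le(1+w)^2$. Hence
\[
\Bigl(\frac{C_0J\sigma(nm/J,k)}{nm\delta}\Bigr)^2
=\frac{C_0^2\ln(1+w^2/X)}X\le\frac{2C_0^2\ln(1+w)}X\le1.
\]
Thus Proposition~\ref{p1}(a) gives a forecast that saves at least
$nm\delta-\epsilon$ in every world, as claimed. Now
$\ln(1+\delta\sqrt k)\le\ln k$ for $\delta<\frac14$. So (\ref{suff}) can be met
whenever $\Delta(\vf)>4r(2C_0^2J\,n^{-1}\ln k)$, and Theorem~\ref{thm2}(a)
follows from (\ref{rate}).

Suppose finally that some components of $\vf$ are $0$ or $1$. Move just those
components inward by $1/j$, and call the result $\vf^j$. Then
$\Delta(\vf^j)\to\Delta(\vf)$, and $\Pen(\vv,\vf^j)\to\Pen(\vv,\vf)$ by
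Definition~\ref{rule}(a). Since scores are nonnegative and $\varphi$ is
continuous, $\vp^j\to\vp$ implies $\liminf d(\vp^j,\vf^j)\ge d(\vp,\vf)$. By
compactness, $\liminf D(\vf^j)\ge D(\vf)$. So under the hypothesis of
Theorem~\ref{thm1}(a), or under (\ref{suff}), the arguments above yield
$\vg^j\in(0,1)^n$ that improve on $\vf^j$ by a fixed positive amount for all
large $j$. Their penalties are finite, so they eventually strongly dominate
$\vf$.

\bigskip
\noindent{\bf Lower Bounds.}

For coherent $\vp$, the quantity $\Pen(\vp,\vf)=\sum_is(p_i,f_i)$ is an average
of the penalties of $\vf$, with weights that do not depend on $\vf$. Call $\vp$ a
\textbf{witness} against $\vg$ if $\Pen(\vp,\vg)>\Pen(\vp,\vf)$. If there is a
witness against every $\vg\ne\vf$, then $\vf$ is undominated. When
$\vf\in(0,1)^n$ and some $\psi(g_i)$ is infinite, any coherent point of
$(0,1)^n$ is a witness. Such points exist in both of our constructions, so we
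need only consider rivals to which (\ref{id}) applies.

We may also \textbf{pad} an undominated $\vf\in(0,1)^n$ by appending impossible
events with estimate $0$. A rival can only lose by changing these estimates, so
the forecast remains undominated. Neither $D$ nor $n\Delta^2$ changes. With
padding, the following lemma covers all cases in which $\min\{n,k\}$ is bounded,
since $k\le2^n$ is then bounded too.

\begin{lem}\label{small}
There is an undominated incoherent forecast in $(0,1)^3$ for a partition into
three nonempty events.
\end{lem}

\begin{proof}[Proof of Lemma \ref{small}]
Choose a continuity point $z\in(0,1-t)$ of $\psi$, and let $y=1-t-z$. Take
$\eta>0$ so small that $t\pm\eta$ and $z\pm\eta$ lie in $(0,1)$ and
$\psi(z+\eta)-\psi(z-\eta)<b/2$. Let $\vf=(t,y,z+\eta)$ and $\vg\ne\vf$. If
$g_1\ge t$, take $\vp=(t-\eta,y,z+\eta)$. By (\ref{id}),
$\Pen(\vp,\vg)-\Pen(\vp,\vf)\ge d(\vf,\vg)>0$. If $g_1<t$, take
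$\vp=(t+\eta,y,z-\eta)$. The difference is then at least
$b\eta-d(z-\eta,z+\eta)$, which is positive by (\ref{sym}).
\end{proof}

For Theorem~\ref{thm1}(b), apply Proposition~\ref{p3} with $R=1$, $x=\frac14$,
$\delta=\frac12$, and
\begin{gather*}
N=\lfloor e^{-K}\min\{n,k\}\rfloor,\qquad
L=\min\{c_0N,\ K^{-1}\ln(k/N)\},\\
\eta=2K\sqrt{L/N},\qquad
N'=\Bigl\lfloor\frac{b\sqrt{NL}}{4K\,d(\frac14,\frac34)}\Bigr\rfloor.
\end{gather*}
Fix $c_0$ so small that $\eta\le\gamma/4$ and $N'\le N$. When $\min\{n,k\}$ is
large, $L\ge1$ and $N'\ge1$. Conditions (\ref{c1}) and (\ref{c2}) hold, there are
at most $k$ worlds, and there are $N+N'\le n$ events, which we pad to $n$.

Let $\vp$ be coherent. Since $\psi(t-)$ is a subgradient of $\varphi$ at $t$, we
have $d(p,t)\ge b(t-p)$ for all $p$. So if $\bar p_A\le t-\eta/4$, then
$d(\vp,\vf)\ge bN\eta/4$. Otherwise $\bar p_B\le\frac58$, and convexity gives
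$d(\vp,\vf)\ge N'd(\frac58,\frac34)$. Hence $D(\vf)\ge c\sqrt{NL}$. If $k\le n$,
then $NL\ge ck\ge c\,\sigma(n,k)^2$. If $k>n$, then $N\ge cn$, and $\ln(1+k/n)$
is at most both $n$ and $\ln(k/N)$. So again $NL\ge c\,\sigma(n,k)^2$.

For Theorem~\ref{thm2}(b), take $R=1$, $N=\lceil n/2\rceil$,
$N'=\lfloor n/2\rfloor$, and
\[
L=\min\Bigl\{c_0n,\ \frac{\ln k}{2K}\Bigr\},\qquad
\delta=\tfrac12\,r(bL/n),\qquad\eta=\gamma\delta/2.
\]
Choose $x$ with $\psi(x+\delta)-\psi(x)\le2m(\delta)$. By (\ref{sym}),
\begin{equation}\label{flat}
d(x,x+\delta)\le2\delta\,m(\delta).
\end{equation}
Since $\delta^2m(\delta)\le bL/n$, condition (\ref{c2}) follows. By
(\ref{rate}), $\delta\ge c(L/n)^{1/3}$ with $c$ independent of $c_0\le1$. So
(\ref{c1}) holds once $c_0$ is small enough. For large $n$ we have $L\ge1$, and
the number of worlds is at most $n\sqrt k\le k$. By Proposition~\ref{p3}(b),
every coherent $\vp$ satisfies
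\[
\sum_i|f_i-p_i|\ge\min\{N\eta/4,\ N'\delta/4\}\ge cn\delta.
\]
Finally, $L\ge c\ln k$ because $\ln k\le n$. Hence
$\delta\ge c\,r(n^{-1}\ln k)$ by (\ref{rate}).\hfill\qed

\section{Proofs of Propositions \ref{p1}--\ref{p3}}

We use two published results.

\smallskip\noindent
\textbf{Spencer's theorem} \citep{Spencer}. There is an absolute constant $C_1$
such that any $\vu_1,\dots,\vu_j\in[-1,1]^k$ admit signs $\xi_i=\pm1$ with
$\|\sum_i\xi_i\vu_i\|_\infty\le C_1\sigma(j,k)$. (This combines the usual bounds
$O(\sqrt{j\ln(2k/j)})$ for $j\le k$ and $O(\sqrt k)$ for $j>k$.)

\smallskip\noindent
\textbf{The $\epsilon$-net theorem} \citep{HW,BEHW}. There is an absolute
constant $C_2$ with the following property. For any finitely supported
probability measure on $\R^N$ and any $\epsilon\in(0,\frac12]$, some set of at
most $C_2N\epsilon^{-1}\ln(1/\epsilon)$ points of the support meets every closed
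half-space of measure at least $\epsilon$.

\smallskip
For Proposition~\ref{p1} we need a weighted form of Spencer's theorem.

\begin{lem}\label{round}
Let $\vu_1,\dots,\vu_n\in[-1,1]^k$ and $\alpha_1,\dots,\alpha_n\in[0,1]$ satisfy
$\sum_i\alpha_i\|\vu_i\|_\infty\le T$. Then there are $z_i\in\{0,1\}$ with
$\|\sum_i(z_i-\alpha_i)\vu_i\|_\infty\le C_0\sigma(T,k)$, where $C_0\ge1$ is
absolute.
\end{lem}

\begin{proof}[Proof of Lemma \ref{round}]
First assume the stronger condition $\sum_i\alpha_i\le T$. Approximating from
below, we may suppose that all $\alpha_i$ are multiples of $2^{-l}$ for some
$l\ge1$. At most $2^lT$ of them are odd multiples. Take Spencer's signs for the
corresponding vectors, reversing all of them if necessary so that
$\sum\xi_i\le0$, and replace these $\alpha_i$ by $\alpha_i+2^{-l}\xi_i$. The new
coefficients are multiples of $2^{-(l-1)}$ in $[0,1]$, and their sum is still at
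most $T$. The vector $\sum\alpha_i\vu_i$ has moved by at most
\[
2^{-l}C_1\sigma(2^lT,k)\le2^{-l/2}C_1\sigma(T,k).
\]
Repeat until the coefficients are integers. The total movement is at most
$3C_1\sigma(T,k)$.

In general, group the nonzero vectors according to the integer $a\ge0$ with
$2^{-a-1}<\|\vu_i\|_\infty\le2^{-a}$. The coefficients in group $a$ sum to at most
$2^{a+1}T$. The first case, applied to the vectors $2^a\vu_i$, rounds this group
with error at most
$3C_12^{-a}\sigma(2^{a+1}T,k)\le3C_12^{(1-a)/2}\sigma(T,k)$. Now sum over $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Fix $i$, write $x,h,y$ for $f_i,h_i,y_i$, and let $\tau=\psi(x)+h$. The point
$y$ maximizes the continuous, strictly concave function $z\tau-\varphi(z)$.
Hence
\[
\psi(y-)\le\tau\ \text{ if }y>0,\qquad\tau\le\psi(y+)\ \text{ if }y<1.
\]
We treat $h\ge0$, for which $y\ge x$; the case $h<0$ is its mirror image. If
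$y>x+l\delta$, then
$\tau\ge\psi(y-)>\psi(x+l\delta)\ge\psi(x)+l\,m(\delta)$. This proves (b).

For (a), we temporarily admit $y-$ and $y+$ as estimates, scored by the
one-sided limits of $s$. We select two estimates $y',y''$ and a weight
$\alpha\in[0,1]$. If $y=1$, let $y'=y''=1-$ and $\alpha=0$; note that
$\psi(1-)\le\tau$ is then finite. If $y<1$, let $y''=y+$, and let $y'=y-$ if
$y>x$ and $y'=x$ if $y=x$. Then $\psi(x)\le\psi(y')\le\tau\le\psi(y'')$, and we
choose $\alpha$ with $(1-\alpha)\psi(y')+\alpha\psi(y'')=\tau$. In all cases,
\begin{equation}\label{gap}
|\psi(y'')-\psi(y')|\le J,\qquad\alpha\,|\psi(y'')-\psi(y')|\le|h|.
\end{equation}
By (\ref{id}) and continuity of $d(\cdot,x)$, for $y^*\in\{y',y''\}$ and
$v\in\{0,1\}$,
\[
s(v,y^*)-s(v,x)=(y-v)\bigl(\psi(y^*)-\psi(x)\bigr)-d(y,x).
\]
Consequently $|s(v,y'')-s(v,y')|\le|\psi(y'')-\psi(y')|$, and
\begin{equation}\label{mix}
(1-\alpha)s(v,y')+\alpha s(v,y'')-s(v,x)\le(y-v)h-d(y,x).
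\end{equation}
Indeed, (\ref{mix}) is an equality if $y<1$. If $y=1$, it follows from
$y-v\ge0$ and $\psi(1-)\le\tau$.

Restore the index $i$, and let $\vu_i$ be the vector indexed by $\vv\in V$ with
entries $\bigl(s(v_i,y_i'')-s(v_i,y_i')\bigr)/J$. By (\ref{gap}),
$\|\vu_i\|_\infty\le1$ and $\sum\alpha_i\|\vu_i\|_\infty\le T$. Take $z_i$ from
Lemma~\ref{round}, and announce $y_i''$ if $z_i=1$ and $y_i'$ otherwise. Summing
(\ref{mix}) over $i$ gives the inequality in (a) with $\epsilon=0$. Finally,
replace each one-sided limit by a sufficiently close point of $(0,1)$ on the
appropriate side.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $\mu$ be the law of $N$ independent bits with mean $\tau$. Put
$K_0=1+\sqrt{8/\gamma}$ and
$G=\{\vw\in\{0,1\}^N:\bar w\le\tau+K_0\sqrt{L/N}\}$. Let $\vp=\tau\one+\vu$ be
as in (c), and let $H$ be any closed half-space containing $\vp$. We claim that
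\begin{equation}\label{depth}
\mu(H\cap G)\ge\epsilon:=(\gamma/32)^2e^{-2L/\gamma}.
\end{equation}

Let $\nu$ be the law of independent bits $w_i$ with means $p_i$. Their variances
are at least $\gamma/4$. For a suitable $\va\neq\boldsymbol 0$, the half-space
$H$ contains the set where $Z=\va\cdot(\vw-\vp)$ is nonnegative. Scale $\va$ so
that $\mathbb E_\nu Z^2=1$. Since
\[
\mathbb E_\nu(w_i-p_i)^4\le\operatorname{Var}w_i
\le(4/\gamma)(\operatorname{Var}w_i)^2
\]
and $4/\gamma\ge3$, expanding the fourth power gives
$\mathbb E_\nu Z^4\le4/\gamma$. H\"older's inequality then gives
$(\mathbb E_\nu|Z|)^2\ge\gamma/4$. As $Z$ has mean zero, Cauchy--Schwarz yields
\[
\nu(H)\ge\nu(Z>0)\ge(\mathbb E_\nu\max\{Z,0\})^2
=\tfrac14(\mathbb E_\nu|Z|)^2\ge\gamma/16.
\]
Under $\nu$, the average $\bar w$ has mean at most $\tau+\sqrt{L/N}$ and variance
at most $1/(4N)$. By Chebyshev's inequality, $\nu(G)\ge1-\gamma/32$. So
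$\nu(H\cap G)\ge\gamma/32$. By Cauchy--Schwarz again,
\[
\nu(H\cap G)^2\le\mu(H\cap G)\,\mathbb E_\mu\Bigl(\frac{d\nu}{d\mu}\Bigr)^2
=\mu(H\cap G)\prod_i\Bigl(1+\frac{u_i^2}{\tau(1-\tau)}\Bigr)
\le\mu(H\cap G)\,e^{2L/\gamma}.
\]
This proves (\ref{depth}).

Apply the $\epsilon$-net theorem to $\mu$ conditioned on $G$. We obtain
$W\subseteq G$, with $|W|\le C_2N\epsilon^{-2}$, that meets every closed
half-space containing any of the points $\vp$ in (c). No such point can be
separated from $\conv(W)$, so (c) holds. Since $L\ge1$, (a) and (b) hold for a
large enough $K\ge K_0$ depending only on $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Let $\theta=\eta/\delta\le\gamma/2$ and $\tau(z)=t-\theta(z-x)$. Then
$\tau(z)\in[\gamma,1-\gamma]$ for $z\in[0,1]$. For $j=0,1$, let $W_j$ be the set
given by Proposition~\ref{p2} for $\tau(j)$. There is one world for each $j$ and
each $\vw\in W_j$. Group $A$ consists of $R$ copies of each of $N$ events, the
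$i$th of which has truth value $w_i$. All events in $B$ have truth value $j$.
There are at most $Ne^{KL}$ worlds.

By Proposition~\ref{p2}(b) and (\ref{c1}), the inequality
\begin{equation}\label{half}
\bar p_A+\theta(\bar p_B-x)\le t+\eta/2
\end{equation}
holds when $\vp$ is a world, and hence whenever $\vp$ is coherent. It would fail
if both $\bar p_A>t-\eta/4$ and $\bar p_B>x+3\delta/4$. This proves (b).

For $z\in[0,1]$ and $\vu$ as in Proposition~\ref{p2}(c), let $\vp(z,\vu)$ assign
$z$ to the events of $B$, and $\tau(z)+u_i$ to the copies of the $i$th event of
$A$. This forecast is coherent for $z=0,1$, and so for all $z$ by convexity. Our
witnesses will all have this form.

Let $\vf$ be the forecast in (a), and let $\vg\ne\vf$. As explained before
Lemma~\ref{small}, we may assume that $\psi$ is finite at every component of
$\vg$. Let $S$ be the set of $i\le N$ such that $\vg$ gives some copy of the
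$i$th event an estimate below $t$, and let $\one_S$ be its indicator vector. We
bound the contribution $s(p_e,g_e)-s(p_e,f_e)$ of each listed event $e$ to
$\Pen(\vp,\vg)-\Pen(\vp,\vf)$.

Suppose first that $|S|\eta^2\le L$. Take $\vp=\vp(x+\delta,\eta\one_S)$. It
agrees with $\vf$ on $B$ and on the copies of events in $S$, so each of these
contributes $d(f_e,g_e)$. For every other $e$ we have $p_e=t-\eta$ and
$g_e\ge t$. By (\ref{id}), its contribution is
\[
d(t,g_e)+\eta\bigl(\psi(g_e)-\psi(t)\bigr)\ge d(f_e,g_e).
\]
The total is at least $d(\vf,\vg)>0$.

Suppose next that $|S|\eta^2>L$. Let $\beta=\sqrt{L/|S|}<\eta$, and take
$\vp=\vp(x,\beta\one_S)$. Copies of events of $A$ outside $S$ have $p_e=f_e$, so
they contribute nonnegatively. For $i\in S$, all copies have $p_e=t+\beta$. One
of them has $g_e<t$, and by (\ref{id}) it contributes at least
$\beta(\psi(t)-\psi(g_e))\ge b\beta$. By propriety and (\ref{sym}), each of the
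other $R-1$ copies contributes at least
\[
-d(t+\beta,t)\ge-\beta\bigl(\psi(t+\eta)-\psi(t)\bigr).
\]
So by (\ref{c3}), group $A$ contributes at least
\[
\frac{b\beta|S|}2=\frac{bL}{2\beta}>\frac{bL}{2\eta}.
\]
Each event of $B$ contributes at least $-d(x,x+\delta)$, so by (\ref{c2}) group
$B$ contributes at least $-bL/(2\eta)$. The total is again positive, which
proves (a).
\end{proof}

\section{Generalizations}

\subsection{Few worlds}\label{few}

For rules like the one in Section~\ref{intuit}, we can find the order of
$\Delta^*$ for all $k$. The behavior changes at $k=n^{2/3}$.

\begin{thm}\label{thm3}
Suppose that $m(\delta)\ge c\delta$, and that at some $t\in(0,1)$ we have
$\psi(t-)<\psi(t)$ and $\psi(t+\eta)-\psi(t)=O(\eta)$ as $\eta\downarrow0$. Then
for $n\ge3$ and $3\le k\le2^n$, the quantity $n\Delta^*(n,k)^2$ lies between two
constant multiples of
\[
\min\Bigl\{\sqrt k,\ \ n^{1/3}\ln^{2/3}\bigl(2+kn^{-2/3}\bigr)\Bigr\}.
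\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $\kappa=kn^{-2/3}$. If $\vf$ is undominated and incoherent, (\ref{suff})
must fail for $\delta=\Delta(\vf)/5$. So
$n\delta^3\le C\ln(1+\delta\sqrt k)$, and in particular $n\delta^2\le C\sqrt k$.
With $u=n^{1/3}\delta$, the same inequality reads
$u^3\le C\ln(1+u\sqrt\kappa)\le C(u+\ln(2+\kappa))$. Hence
$u^3\le C\ln(2+\kappa)$. Since $n\delta^2=n^{1/3}u^2$, the upper bound follows.

For the lower bound, let $1\le L\le c_3n$, and put
\[
\delta=c_1(L/n)^{1/3},\quad\eta=\gamma\delta/2,\quad R=\lceil c_2/\delta\rceil,
\quad N=\lfloor n/(2R)\rfloor,\quad N'=n-RN.
\]
Take $x$ as in (\ref{flat}). We choose the small constants $c_1,c_2,c_3$ in this
order. Since $m(\delta)\le C\delta$, a small $c_1$ gives (\ref{c2}). Since
$(R-1)\eta\le c_2$, a small $c_2$ gives (\ref{c3}). A small $c_3$ ensures
$\delta\le c_2$, so that $R\le2c_2/\delta$ and
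\[
\frac n{2R}\ge\frac{n\delta}{4c_2}=\frac{c_1^3}{4c_2}\cdot\frac L{\delta^2}.
\]
Thus $N\ge1$ and (\ref{c1}) also hold, provided $c_2$ was small enough. Both
groups in Proposition~\ref{p3} have at least $n/4$ events. We obtain an
undominated forecast with $n\Delta(\vf)^2\ge cn\delta^2\ge cn^{1/3}L^{2/3}$.
Since $N\le n\delta/(2c_2)$, there are at most $n^{2/3}e^{K'L}$ worlds, for some
$K'\ge1$ depending only on $s$.

We may assume that $n$ and $k$ are large, by Lemma~\ref{small}. If
$\kappa\ge e^{K'}$, take $L=\min\{c_3n,(\ln\kappa)/K'\}$, which is at least
$c\ln(2+\kappa)$. Otherwise use the construction with $L=1$ and only
$\lfloor(ke^{-K'})^{3/2}\rfloor\le n$ events, and pad. This gives
$n\Delta(\vf)^2\ge c\sqrt k$.
\end{proof}

\subsection{Coherent rivals}

The rival in Theorem~\ref{thm1}(a) is arbitrarily close to coherent, but for no
discontinuous rule can it be required to be coherent. List each event and
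estimate of Lemma~\ref{small} $j$ times. There are still three worlds, while
$D(\vf)$ grows linearly in $j$ and $\Delta(\vf)$ is a positive constant. A
coherent rival gives all copies of an event the same estimate, so by
Lemma~\ref{small} it cannot even weakly dominate $\vf$.

\subsection{Distinct events}

The lower bounds in Theorems~\ref{thm1} and~\ref{thm2} do not depend on the
events of $B$ being identical. In those applications of Proposition~\ref{p3} we
have $R=1$ and $N'\le N$. Add the $N+N'$ worlds in which exactly one event
holds. They satisfy (\ref{half}), because $1/N\le\eta/2$ and $\theta\le t$. All
our witnesses remain coherent. So both conclusions of the proposition persist,
with at most $Ne^{(K+2)L}$ worlds, and now no event of $A$ or $B$ implies
another.

\subsection{Open question}

Our lower bounds use specially chosen events. Much of the philosophical
literature instead scores all $n=2^k$ subsets of a $k$-point space.
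Theorem~\ref{thm1}(a) shows that undominated forecasts then satisfy
$D(\vf)\le C_0J\sqrt k$. We do not know the true order for this family of events.

\end{document}
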